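# Instance Dependent Testing with Interval Conditioning: A Short Proof via Random Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler can be trusted only if its output follows the intended distribution. Bhattacharyya, Chakraborty, Pote, Sarkar and Sen (2025) gave two instance-dependent bounds for testing this over the integers with interval conditioning. Their argument passes to a continuous distribution, simulates an oracle for it, and applies the Tootsie Pop Algorithm.

In this work, we obtain both bounds by a short discrete argument. We isolate each sample by a binary search with random pivots and multiply empirical frequencies along the search path. One second-moment estimate proves both testers correct. The resulting query bound needs no smoothness assumption, and two elementary facts about the tilt of a distribution then give the stated bounds.

## 1 Introduction

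Probabilistic inference and simulation depend on programs that draw from a prescribed distribution. An error in such a program is hard to notice, since each individual output may look plausible. Testers with formal guarantees, beginning with that of Chakraborty and Meel (2019), therefore decide whether the output distribution $P$ is close to a target $Q$ or far from it.

With independent samples alone, this costs a power of the domain size. Conditional sampling (Chakraborty et al. 2016; Canonne, Ron, and Servedio 2015) is far cheaper, even when the conditions must be intervals. On a domain of size $n$, the standard method fixes a binary tree of intervals and estimates $P(x)$ by the chain rule. This gives the total variation distance to within $\gamma$ using $\widetilde O(\gamma^{-4}\log^2 n)$ queries (Bhattacharyya et al. 2024; Adar 2025). Price et al. (2026) recently reduced the factor $\gamma^{-4}$ to $\gamma^{-2}$.

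These bounds depend on the height of the tree, so they give nothing over $\mathbb Z$. The main theorem of Bhattacharyya et al. (2025), henceforth BCPSS, replaces $\log^2 n$ by an expectation involving the point masses and a smoothness parameter called *tilt*. Theirs is the only proof we know. It convolves $P$ with a triangular density, simulates continuous conditioning by rejection, and runs a truncated two-phase version of the Tootsie Pop Algorithm (Huber and Schott 2010). This suggests two questions. *Is the continuous distribution needed? Is the tilt a real cost of the problem?*

The answer to both is no. The chain rule suffices once the tree is built from samples of $P$.

**Organization.** Section 2 fixes notation and Section 3 states the theorem. Section 4 describes the search, and Section 5 builds the testers from it. Complete proofs follow in the supplementary material.

## 2 Preliminaries

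All distributions are over $\mathbb Z$, and $[a,b]=\{a,\dots,b\}$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants. For the unknown distribution $P$ and the known distribution $Q$, put
$$M=\frac{P+Q}{2},\qquad K(x)=\min\left(\log^2\frac1{P(x)},\ \log^2\frac1{Q(x)}\right).$$

**Definition (Distances).** The total variation distance is
$$d_{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|=\mathbb E_{x\sim P}\left[\max\left(0,\,1-\frac{Q(x)}{P(x)}\right)\right].\tag{1}$$
We write $\ell_\infty(P,Q)\le c$ if $|P(x)-Q(x)|\le c\,Q(x)$ for all $x$.

**Definition (Tilt; BCPSS).** For a distribution $R$ and a point $x$ with $R(x)>0$,
$$\mathsf{tilt}_R(x)=\max\left\{\sup_{y<x}\frac{R(y)}{R([y+1,x])},\ \sup_{y>x}\frac{R(y)}{R([x,y-1])}\right\}.$$
Where $R(x)=0$ we set $\mathsf{tilt}_R(x)=0$, the choice that makes the bounds below strongest.

**Access to Distributions.** A query to $\mathsf{ICOND}(P)$ returns a fresh sample from the conditional distribution $P_{|I}$. Here $I$ is either $\mathbb Z$ or a bounded interval, and we only query sets with $P(I)>0$. As in BCPSS, the values $Q(x)$ and $\mathsf{tilt}_Q(x)$ are available without queries.

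## 3 Our Contributions

We give a new proof of the main theorem of BCPSS, with the logarithmic factors made explicit.

**Theorem 1.** *Let $0<\varepsilon<\eta<1$, $\gamma=\eta-\varepsilon$ and $\delta\in(0,1)$. There are two algorithms with access to $\mathsf{ICOND}(P)$ that have the following guarantees for all $P$ and $Q$ over $\mathbb Z$.*

- *$\mathsf{PivotTest}$ accepts if $d_{TV}(P,Q)\le\varepsilon$ and rejects if $d_{TV}(P,Q)\ge\eta$, in each case with probability at least $1-\delta$. Its expected query count is*
$$O\left(\frac{\log(2/\delta)}{\gamma^4}\cdot\max\left\{1,\ \mathbb E_{x\sim M}\left[\mathsf{tilt}_M(x)\log^2\frac1{M(x)}\right]\right\}\right).$$

- *$\mathsf{ERPivotTest}$ accepts if $\ell_\infty(P,Q)\le2\varepsilon$ and rejects if $d_{TV}(P,Q)\ge\eta$, in each case with probability at least $1-\delta$. Its expected query count is*
$$O\left(\frac{\log(2/\delta)\log(2/\gamma)}{\gamma^4}\cdot\max\Big\{1,\ \mathbb E_{x\sim P}\big[\mathsf{tilt}_Q(x)K(x)\big]\Big\}\right).$$

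BCPSS state these guarantees for their algorithms $\mathsf{toltest}$ and $\mathsf{ERtoltest}$. We achieve them with different algorithms. The maximum with $1$ is implicit in their $\widetilde O$ notation: when $P=Q$ is a point mass, both expectations vanish, while their algorithms still make $\Omega(\gamma^{-4})$ queries.

**Technical Novelty.** Several ingredients are known, although we prove each in the form we use.

- Estimating distance through (1) follows Canonne and Rubinfeld (2014) and Bhattacharyya et al. (2024).
- Multiplying empirical frequencies along a tree appears in Chakraborty et al. (2016) and Adar (2025). The variance calculation for such products goes back to Dyer and Frieze (1991).
- The reciprocal of a branch probability averages to the number of branches. Meel, Kumar, and Pote (2025) use this to bound queries, and Price et al. (2026) use it to bound variance.
- Random pivots come from Hoare (1961). Allen and Munro (1978) bound the cost of the corresponding weighted search trees by the entropy.

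The obstacle to combining these is that the search depth is unbounded and correlated with the estimation error. We handle it with one rule: *the number of samples taken at each step equals the total number of steps in all the searches*. If that total is $k$, the cost is $O(k^2)$, and the expected squared errors sum to a constant. This rule and the two facts about tilt (Lemmas 6 and 7) are what we add.

**Notable Features of our algorithms.** The estimator has no failure outputs or timeouts, and its analysis takes no union bound over samples. It conditions only $P$, so the mixture $M$ appears only in the analysis. The proof also covers $\varepsilon\ge1/2$, where $\ell_\infty(P,Q)\le 2\varepsilon$ gives no lower bound on $P(x)/Q(x)$. Finally, the first tester satisfies a stronger bound with no tilt in it.

**Corollary 2.** *$\mathsf{PivotTest}$ makes $O\big(\gamma^{-4}\log(2/\delta)\,(1+\mathbb E_{x\sim P}[K(x)])\big)$ queries in expectation. If $P$ has finite support $S$, this is $O\big(\gamma^{-4}\log(2/\delta)\,(1+\log^2|S|)\big)$ for every $Q$.*

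## 4 Isolating a Point with ICOND

The search below shrinks $\mathbb Z$ to a given point $x$ in the support of $P$. It also takes a bounded interval $J$, whose only purpose is to avoid queries to half-lines.

> **Algorithm 1: $\mathsf{Search}(x,J)$**
>
> Start with $I_0=\mathbb Z$.
>
> - *Step $1$.* Split $I_0$ into $J$ and $\mathbb Z\setminus J$. Let $I_1$ be the part containing $x$. Stop if $x\notin J$.
> - *Step $i\ge2$.* Draw a pivot $y\sim P_{|I_{i-1}}$. Split $I_{i-1}$ into the points below $y$, the singleton $\{y\}$, and the points above $y$. Let $I_i$ be the part containing $x$. Stop if $y=x$.

Let $D$ be the number of steps, and define
$$p_i=\frac{P(I_i)}{P(I_{i-1})},\qquad V=\sum_{i=1}^D\frac1{p_i}.$$
If $x\in J$, then $I_D=\{x\}$ and $P(x)=p_1\cdots p_D$. The length $D$ controls the cost of estimating this product, and $V$ controls the variance. In the next two lemmas, $J$ is fixed and $x\sim P$.

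**Lemma 3 (Length of the search).** *The search stops almost surely. For every function $w:\mathbb Z\to[0,1]$,*
$$\mathbb E[w(x)D^2]=O\big(1+\mathbb E[w(x)K(x)]\big).$$

**Lemma 4 (Variance against length).** *For every positive integer $m$,*
$$\mathbb E[\min(V,m)]\le3\,\mathbb E[\min(D,m)].$$

## 5 Our Algorithms

Both testers compare the output of one distance estimator with a threshold. We describe the estimator first.

### 5.1 Distance Estimator: Dist

> **Algorithm 2: $\mathsf{Dist}(x_1,\dots,x_t)$**
>
> 1. Draw $t$ fresh samples from $P$. Let $J$ be the smallest interval containing them.
> 2. Run $\mathsf{Search}(x_j,J)$ independently for each $j$. Let $D_j$ be its length, and set $k=D_1+\dots+D_t$.
> 3. For each step $i$ of each search, draw $k$ fresh samples from $P_{|I_{i-1}}$ and record the fraction that lie in $I_i$. Let $\widehat P_j$ be the product of the fractions for the $j$-th search.
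> 4. Set $Z_j=\max(0,\,1-Q(x_j)/\widehat P_j)$, with $Z_j=0$ if $\widehat P_j=0$. Return $\widehat d=\frac1t\sum_jZ_j$.

**Lemma 5 (Correctness of Dist).** *Let $t\ge2$, and let $x_1,\dots,x_t$ be independent samples from $P$. Then*
$$\mathbb E\big[(\widehat d-d_{TV}(P,Q))^2\big]\le\frac{30}{t}.$$
*At most $3k^2$ queries are made, including those that produce the $x_j$.*

### 5.2 The Tolerant Tester: PivotTest

> **Algorithm 3: $\mathsf{PivotTest}$**
>
> Set $t=\lceil1000/\gamma^2\rceil$. Run $\lceil8\log(2/\delta)\rceil$ independent rounds as follows, and accept exactly when more than half of them vote Accept.
>
> 1. Draw $x_1,\dots,x_t$ from $P$.
> 2. Vote Accept if $\mathsf{Dist}(x_1,\dots,x_t)\le(\varepsilon+\eta)/2$. Otherwise vote Reject.

This tester never uses the tilt. The next lemma converts its cost to the form in Theorem 1.

**Lemma 6.** *If $M$ is not a point mass, then*
$$\mathbb E_{x\sim M}\left[1+\log^2\frac1{M(x)}\right]\le12\,\mathbb E_{x\sim M}\left[\mathsf{tilt}_M(x)\log^2\frac1{M(x)}\right].$$

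### 5.3 The Early Reject Tester: ERPivotTest

The second bound of Theorem 1 allows few queries when $P$ favours points at which $\mathsf{tilt}_Q$ is tiny. Light points of this kind are rare under $Q$, so seeing many of them is grounds for rejection. Define
$$w(x)=\min\big(1,\ \mathsf{tilt}_Q(x)+Q(x)\big).\tag{2}$$

**Lemma 7.** *For $0<s<1$, we have $Q(\{x:w(x)\le s\})\le2s$.*

> **Algorithm 4: $\mathsf{ERPivotTest}$**
>
> Run Algorithm 3 with one extra check after line 1 of each round. If $\sum_j1/w(x_j)>T$, where $T=100\,t\log t$ and $1/0=\infty$, vote Reject and end the round.

## 6 Conclusion

Both instance-dependent bounds of BCPSS follow from the chain rule along a random search path. The cost is controlled by the second moment of $\log(1/P(x))$, whether or not the distributions are smooth.

**Limitations of our work.** We have not optimized the constants or implemented the testers, and we make no claim about their practical speed relative to the BCPSS tool Lachesis. We also keep the factor $\gamma^{-4}$. The multilevel method of Price et al. (2026) might reduce it, but we do not prove this.

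---

# Supplementary Material

Appendix A analyses $\mathsf{Search}$ and $\mathsf{Dist}$. Appendix B deduces Theorem 1.

## A Correctness Proofs of Subroutines

### A.1 Correctness of Search

**Proof of Lemma 3.** If $x\notin J$, then $D=1$. So fix $x\in J$ with $P(x)>0$. For $i\ge1$, let $Y_i=P(I_i)$ if $D>i$, and $Y_i=0$ otherwise.

Condition on the first $i$ steps, with $D>i$. Let $y$ be the next pivot, and let $u$ be another independent sample from $P_{|I_i}$. The conditional mean of $Y_{i+1}/Y_i$ is
$$\Pr[y\ne x\text{ and }u\in I_{i+1}].$$
This event fails whenever $y$ lies between $x$ and $u$, endpoints included. With probability at least $1/2$, the points $u$ and $y$ are both $\ge x$ or both $<x$. Given that, symmetry shows that $|y-x|\le|u-x|$ with probability at least $1/2$. Hence $\mathbb E[Y_{i+1}]\le\frac34\mathbb E[Y_i]$.

We have $Y_1\le1$, and $D>i$ implies $Y_i\ge P(x)$. Markov's inequality gives
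$$\Pr[D>i\mid x]\le\frac{(3/4)^{i-1}}{P(x)}.$$
Thus, for each integer $s\ge0$, $D$ exceeds $1+\lceil4\log\frac1{P(x)}\rceil+s$ with probability at most $(3/4)^s$. So $D$ is almost surely finite, and
$$\mathbb E[D^2\mid x]=O\left(1+\log^2\frac1{P(x)}\right).$$
Since $\log^2a\le a$ for $a\ge1$,
$$\log^2\frac1{P(x)}=\left(\sqrt{K(x)}+\log\max\left(1,\frac{Q(x)}{P(x)}\right)\right)^2\le2K(x)+2\,\frac{Q(x)}{P(x)}.$$
Multiply by $w(x)\le1$ and average over $x\sim P$, using $\mathbb E[Q(x)/P(x)]\le1$. ∎

**Proof of Lemma 4.** Condition on $D\ge i$, on the sets $I_0,\dots,I_{i-1}$, and on all pivots up to and including step $i$. Every target in $I_{i-1}$ produces this record with the same probability, and no other target can produce it. So the conditional law of $x$ is $P_{|I_{i-1}}$.

Step $i$ has at most three parts $C$ of positive mass. The conditional mean of $1/p_i$ is therefore
$$\sum_C\frac{P(C)}{P(I_{i-1})}\cdot\frac{P(I_{i-1})}{P(C)}\le3.$$
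We now stop the sum defining $V$ at step $m$, as in the domination argument of Lenglart (1977). Each $1/p_i$ is at least $1$, so $\min(V,m)\le\sum_{i\le\min(D,m)}1/p_i$. Hence
$$\mathbb E[\min(V,m)]\le\sum_{i=1}^m3\Pr[D\ge i]=3\,\mathbb E[\min(D,m)].\qquad∎$$

### A.2 Correctness of Dist

**Proof of Lemma 5.** The $x_j$ and $J$ take $2t$ queries, the pivots take $k-t$, and line 3 takes $k^2$. Since $k\ge t$, the total is at most $3k^2$.

Let $V_j$ be the value of $V$ in the $j$-th search. We compare $Z_j$ with its ideal value $Z_j^*=\max(0,\,1-Q(x_j)/P(x_j))$. Both lie in $[0,1]$.

*Error of one sample.* Condition on $J$, the samples and all the searches. This fixes $k$. Suppose $x_j\in J$, and put $\rho=\widehat P_j/P(x_j)$. The fractions in line 3 are independent, with laws $\mathrm{Bin}(k,p_i)/k$. Therefore
$$\mathbb E[\rho]=1,\qquad\mathbb E[\rho^2]=\prod_{i=1}^{D_j}\left(1+\frac{1-p_i}{kp_i}\right)\le e^{V_j/k}.$$

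Next, $|Z_j-Z_j^*|\le|\rho-1|$. This is clear for $\rho=0$. For $\rho>0$, write $a=Q(x_j)/P(x_j)$, so that $1-Z_j=\min(1,a/\rho)$ and $1-Z_j^*=\min(1,a)$. Both numbers are at most $1$, and the smaller is at least $\min(\rho,1/\rho)$ times the larger. They therefore differ by at most $1-\min(\rho,1/\rho)\le|\rho-1|$.

It follows that the conditional mean of $(Z_j-Z_j^*)^2$ is at most
$$\min\big(1,\,e^{V_j/k}-1\big)\le2\min(1,V_j/k).$$
The remaining case $x_j\notin J$ requires $x_j$ to be the strict minimum or maximum of $t+1$ independent samples from $P$. This has probability at most $2/(t+1)$. Summing over $j$,
$$\sum_j\mathbb E[(Z_j-Z_j^*)^2]\le2+2\sum_j\mathbb E[\min(1,V_j/k)].\tag{3}$$

*Sum of the errors.* Let $k_j=k-D_j\ge1$. Given $J$, this number is independent of $x_j$ and its search. So Lemma 4 applies with $m=k_j$, and
$$\mathbb E\left[\min\left(1,\frac{V_j}{k}\right)\right]\le\mathbb E\left[\min\left(1,\frac{V_j}{k_j}\right)\right]\le3\,\mathbb E\left[\min\left(1,\frac{D_j}{k_j}\right)\right]\le6\,\mathbb E\left[\frac{D_j}{k}\right].$$
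The last step uses $\max(D_j,k_j)\ge k/2$. Since $\sum_jD_j/k=1$, the right side of (3) is at most $14$.

*Averaging.* By (1), the average $d^*=\frac1t\sum_jZ_j^*$ has mean $d_{TV}(P,Q)$, and its variance is at most $1/(4t)$. By Cauchy–Schwarz, $\mathbb E[(\widehat d-d^*)^2]\le14/t$. Thus
$$\mathbb E\big[(\widehat d-d_{TV}(P,Q))^2\big]\le2\cdot\frac{14}{t}+2\cdot\frac1{4t}\le\frac{30}t.\qquad∎$$

## B Proof of the Main Result: Theorem 1

Suppose that each of $r$ independent votes is wrong with probability at most $1/4$. By Hoeffding's inequality, the probability that at least half are wrong is at most $e^{-r/8}$. This is below $\delta$ for $r=\lceil8\log(2/\delta)\rceil$. It therefore suffices to show that one round errs with probability at most $1/4$, and to bound its expected cost.

### B.1 Analysis of PivotTest

**Proof of Lemma 6.** Pair each $x$ in the support of $M$ with the next or the previous support point. Let $z=z(x)$ be the lighter of the two, breaking ties arbitrarily. No mass lies strictly between the two points, so $\mathsf{tilt}_M(z)\ge M(x)/M(z)$. Also $M(z)\le\min(M(x),\frac12)$. Since $3\log^22\ge1$, these facts give
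$$M(x)\left(1+\log^2\frac1{M(x)}\right)\le4\,M(z)\,\mathsf{tilt}_M(z)\log^2\frac1{M(z)}.$$
Now sum over $x$. Each point $z$ arises from at most three values of $x$: itself and its two neighbours in the support. ∎

**Completeness and Soundness.** If $d_{TV}(P,Q)\le\varepsilon$ or $d_{TV}(P,Q)\ge\eta$, a wrong vote requires $|\widehat d-d_{TV}(P,Q)|\ge\gamma/2$. By Lemma 5 and Markov's inequality, this has probability at most $120/(t\gamma^2)\le0.12$.

**Query Complexity.** By Cauchy–Schwarz, $k^2\le t\sum_jD_j^2$. Lemma 3 with $w\equiv1$ then bounds the expected cost of a round by
$$3\,\mathbb E[k^2]=O\big(\gamma^{-4}\,\mathbb E_{x\sim P}[1+K(x)]\big).\tag{4}$$
Since $P\le2M$ and $M\le\max(P,Q)$,
$$\mathbb E_{x\sim P}[1+K(x)]\le2\,\mathbb E_{x\sim M}\left[1+\log^2\frac1{M(x)}\right].$$
The right side equals $2$ if $M$ is a point mass, and Lemma 6 bounds it otherwise. This proves the first part of Theorem 1. ∎

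### B.2 Analysis of ERPivotTest

From here on, $w$ is the function defined in (2).

**Proof of Lemma 7.** Take any finitely many support points $a_1<\dots<a_m$ of $Q$ with $w(a_i)\le s$. Then $Q(a_1)\le s$. Since $\mathsf{tilt}_Q(a_i)\le s$, we also have
$$Q(a_{i+1})\le s\,Q([a_i,a_{i+1}-1])\qquad(1\le i<m).$$
These intervals are disjoint, so $\sum_iQ(a_i)\le2s$. Take the supremum over all such finite sets. ∎

**Completeness.** Suppose $\ell_\infty(P,Q)\le2\varepsilon$. Then $d_{TV}(P,Q)\le\varepsilon$ and $P\le3Q$. By Lemma 7, $\Pr_{x\sim P}[1/w(x)>u]\le6/u$ for $u>1$. Integrating,
$$\mathbb E_{x\sim P}[\min(1/w(x),T)]\le1+6\log T.$$
An early rejection implies $\sum_j\min(1/w(x_j),T)\ge T$. Since $t\ge1000$, we have $T\le t^2$. Markov's inequality bounds the probability of an early rejection by
$$\frac{t(1+6\log T)}{T}\le\frac{1+12\log t}{100\log t}\le0.13.$$
Without the extra check, the round would vote Reject with probability at most $0.12$, by Section B.1. With it, the probability is at most $0.12+0.13=1/4$.

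**Soundness.** The extra check can only turn a vote into Reject. So if $d_{TV}(P,Q)\ge\eta$, a round votes Accept with probability at most $0.12$.

**Query Complexity.** A round that rejects early makes $t$ queries. In any other round, Cauchy–Schwarz gives
$$k^2\le\Big(\sum_j\frac1{w(x_j)}\Big)\Big(\sum_jw(x_j)D_j^2\Big)\le T\sum_jw(x_j)D_j^2.$$
For the analysis, define the $D_j$ in every round as though the searches were run. By Lemma 3, the expected cost of a round is at most
$$t+3T\sum_j\mathbb E[w(x_j)D_j^2]=O\Big(tT\,\big(1+\mathbb E_{x\sim P}[w(x)K(x)]\big)\Big).$$
Here $tT=O(\gamma^{-4}\log(2/\gamma))$. If $Q(x)=0$, then $w(x)=0$. Otherwise,
$$w(x)K(x)\le\mathsf{tilt}_Q(x)K(x)+Q(x)\log^2\frac1{Q(x)}\le\mathsf{tilt}_Q(x)K(x)+1.$$
This proves the second part of Theorem 1. ∎

### B.3 Proof of Corollary 2

The first claim is (4) multiplied by the number of rounds. For the second, note that $K(x)\le\log^2\frac1{P(x)}$. For $s\ge0$, the points with $\log\frac1{P(x)}>\log|S|+s$ have total $P$-mass at most $e^{-s}$. Hence $\mathbb E_{x\sim P}[K(x)]=O(1+\log^2|S|)$. ∎
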